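# Which Graph Does the Graphical Rank Lasso Estimate? A Transition at the First Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical Rank Lasso is recommended for heavy-tailed data, yet such data may have no precision matrix. We ask which graph it estimates in that case, and answer the question for linear structural equation models with independent noise. If the noise has a finite mean, the limiting coefficients are supported on the undirected moral graph, and for almost all edge weights they identify it exactly. If the noise has Cauchy tails, each column converges instead to a single structural equation. When the standardized edge weights are below one, the unsymmetrized estimator then recovers the *directed* graph. With clipped pairwise differences and an explicit penalty, both conclusions extend to high dimensions. One linear program per node, which is not told the tail index, recovers a graph of bounded degree on $d$ nodes from $O(\log d)$ observations. This order is optimal. To our knowledge, earlier guarantees of this kind required a finite variance.

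## 1. Introduction

A standard way to learn a graphical model is to regress each variable on all the others and join it to the variables that are selected (Meinshausen & Bühlmann, 2006). For Gaussian data this works because the regression coefficients are rescaled columns of the precision matrix.

Tran & Yu (2022) carry out these regressions with the Rank Lasso of Wang et al. (2020). Their estimator, gRankLasso, needs no tuning and does well on heavy-tailed data, although its theory is Gaussian. Their heavy-tailed experiments use the multivariate $t$ distribution. Its regression coefficients equal the Gaussian ones, but their zeros no longer express conditional independence (Rossell & Zwiernik, 2021).

A basic heavy-tailed model that does have conditional independences is the linear structural equation model with independent noise. Here the regression of one variable on all the others is generally misspecified, so its target depends on the loss. For least squares and finite variances, the target is supported on the moral graph (Loh & Bühlmann, 2014; Dai et al., 2024). That argument inverts the covariance matrix, so it covers neither the rank loss nor infinite variance. We therefore ask which graph gRankLasso estimates in this model.

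**Contributions:** We show that the answer changes at the first moment of the noise. With a finite mean, the target has a factorization like that of a precision matrix and encodes the moral graph. With power tails of index at most one, every column returns a structural equation. We then give a clipped version of gRankLasso that attains the optimal $\log d$ sample size for every tail index at least one. The noise may be skewed and may differ from node to node, and the graph may contain cycles. No irrepresentable or restricted eigenvalue condition is used.

**Notation:** We write $A_{i,*}$ and $A_{*,j}$ for the rows and columns of a matrix, $\|A\|_{\max}$ for its largest absolute entry, and $\|v\|_0$ for the number of nonzero entries of a vector. A prime denotes an independent copy. The clipping function is $\varphi(x)=\max\{-1,\min\{1,x\}\}$.

## 2. Method

### 2.1. Column-by-column rank regression in structural equation models

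The rows of $\mathbf X\in\mathbb R^{n\times d}$, $d\ge2$, are independent copies of a vector $X$ satisfying
$$AX=\epsilon. \tag{1}$$
The matrix $A$ is invertible with unit diagonal, and $\epsilon_1,\dots,\epsilon_d$ are independent with densities $f_1,\dots,f_d$.

The *directed graph* has an edge $k\to i$ when $k\neq i$ and $A_{ik}\ne0$. The *moral graph* joins $j\neq k$ when they occur in a common equation, that is, when $A_{ij}A_{ik}\neq0$ for some $i$. The density $|\det A|\prod_if_i((Ax)_i)$ factorizes over the moral graph. Hence variables that are not adjacent in it are conditionally independent given the rest.

Put $Y=X-X'$ and $\eta=\epsilon-\epsilon'=AY$. Let $\hat{\mathbb E}$ denote the average over all $n(n-1)$ ordered pairs of distinct observations. Writing $v_j=1$ and $v_{-j}=-\beta$, the $j$-th column problem of gRankLasso is
$$\hat v^{(j)}\in\operatorname*{argmin}_{v:\,v_j=1}\Big\{\hat{\mathbb E}|v^TY|+\lambda_j\|v_{-j}\|_1\Big\}. \tag{2}$$
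Tran & Yu (2022) rescale these columns and then symmetrize. We study the columns before these steps. When the noise has a finite mean, their population version is
$$V_{*,j}=\operatorname*{argmin}_{v:\,v_j=1}\mathbb E|v^TY|. \tag{3}$$

### 2.2. A clipped version for high dimensions

With tails of index $p$, the largest entry of $\mathbf X$ is of order $(nd)^{1/p}$. For large $d$, such entries dominate the simulated penalty in (2). We therefore clip the pairwise differences. Set
$$\gamma=\frac{8\log(dn)}{\lfloor n/2\rfloor},$$
and assume $\gamma<1/8$. Let $\hat T_k$ be the unique solution of $\hat{\mathbb E}\,\varphi(Y_k/T)^2=\gamma$, and put $D_k=\hat T_k\,\varphi(Y_k/\hat T_k)$. This way of choosing a clipping level follows Ke et al. (2019). The *clipped gRankLasso* is
$$\hat V_{*,j}\in\operatorname*{argmin}_{v:\,v_j=1}F(v),\qquad F(v)=\hat{\mathbb E}|v^TD|+14\gamma\sum_{k=1}^d\hat T_k|v_k|. \tag{4}$$

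This is a linear program that involves no unknown quantity. The penalty on $v_k$ equals $14\sqrt\gamma\,(\hat{\mathbb E}D_k^2)^{1/2}$, which is the usual Rank Lasso order for standardized columns.

## 3. Theoretical analysis

The high-dimensional results use the following conditions, where $M\ge1$ and $1\le p<2$.

**(C1)** Each row and column of $A$ has at most $s$ nonzero entries, and $\|A\|_{\max}\le M$.

**(C2)** For all $i$, $k$ and $t>0$, both $\mathbb P(|\eta_i|>t)$ and $\mathbb P(|Y_k|>t)$ are at most $(M/t)^p$.

**(C3)** The density of each $\eta_i$ is at least $1/M$ on $[-1/M,1/M]$.

**(C4)** There are $\sigma_i\in[1/M,M]$ such that $|\mathbb E\min\{|\eta_i|,t\}-\sigma_i\log t|\le M$ for all $t\ge1$.

Condition (C2) puts the variables on a bounded scale and permits infinite variance. Every fixed noise density satisfies (C3) for some $M$ (see the proof of Lemma A.1). Condition (C4) describes Cauchy-type tails and holds for all stable laws of index one. The constants $C$ and $c$ below depend only on $M$ and $p$.

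### 3.1. Main theorems

**Theorem 3.1.** *(Population target) Suppose that every $\epsilon_i$ has a finite mean. Then the minimizer in (3) is unique, and*
$$V=A^TW,\qquad \operatorname{sign}W_{ij}=\operatorname{sign}A_{ij}\quad\text{for all }i,j,$$
*where $\operatorname{sign}0=0$. For $j\ne k$, the following hold.*

1. *If $j$ and $k$ are not adjacent in the moral graph, then $V_{kj}=0$.*
2. *If they are adjacent and the nonzero products $A_{ij}A_{ik}$ all have the same sign, then $V_{kj}\neq0$.*
3. *For fixed noise laws and a fixed directed graph, the off-diagonal support of $V$ is exactly the moral graph for Lebesgue almost all edge weights.*

*If the $\epsilon_i$ are stable with index $p\in(1,2]$ and scales $\sigma_i$, then within each column*
$$W_{ij}\propto\operatorname{sign}(A_{ij})\big(|A_{ij}|/\sigma_i^p\big)^{1/(p-1)}. \tag{5}$$

At $p=2$, formula (5) gives the rescaled precision matrix. As $p\downarrow1$, all the weight in a column moves to one equation. The next theorem shows that the estimator itself behaves in this way once the mean is infinite. The simulated penalty of Tran & Yu (2022) satisfies its assumption on $\lambda_j$, because each coordinate of their permutation score has conditional mean zero and variance $O(\|\mathbf X\|_F^2/n^2)$.

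**Theorem 3.2.** *(Transition at the first moment) Fix the model (1), let $n\to\infty$, and let $\lambda_j=O_P(\|\mathbf X\|_F/n)$ in (2).*

1. *If every $\epsilon_i$ has a finite mean, then $\hat v^{(j)}\to V_{*,j}$ in probability.*
2. *If $\mathbb P(|\epsilon_i|>t)\sim\sigma_i/t$ with $\sigma_i>0$, and $i\mapsto|A_{ij}|/\sigma_i$ has a unique maximizer $i(j)$, then*
$$\hat v^{(j)}\to V^\circ_{*,j}:=A_{i(j),*}^T\big/A_{i(j),j}\quad\text{in probability}.$$
3. *If $\mathbb P(|\epsilon_i|>t)\sim(\sigma_i/t)^p$ with $\sigma_i>0$ and $0<p<1$, and $\lambda_j=0$, then $\hat v^{(j)}$ converges in distribution to $A_{I,*}^T/A_{Ij}$. Here $I$ maximizes $|A_{ij}|/(\sigma_i\zeta_i)$, and the $\zeta_i$ are i.i.d. positive stable variables of index $p$.*

Suppose that the standardized edge weights are below one, meaning $|A_{ij}|\sigma_j/\sigma_i<1$ for all $i\ne j$. Then $i(j)=j$, so $V^\circ=A^T$. Regressing $X_j$ on *all* other variables then returns its parents with their structural coefficients, and gives zero weight to every other variable. Least squares cannot produce such an asymmetric zero pattern, since its columns are rescaled columns of a symmetric matrix.

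We turn to high dimensions.

**Theorem 3.3.** *(Max-norm rate, finite mean) Assume (C1), (C3), and (C2) with $p>1$. There is a constant $C$ such that, whenever the right side below is at most one,*
$$\|\hat V-V\|_{\max}\le Cs^4\gamma^{(p-1)/(2p)}$$
*with probability at least $1-1/d$.*

**Theorem 3.4.** *(Max-norm rate, Cauchy tails) Assume (C1), (C4), and (C2) with $p=1$. Suppose that for some $\Delta\in(0,1]$, every $j$ has an index $i(j)$ with*
$$|A_{ij}|/\sigma_i\le(1-\Delta)\,|A_{i(j),j}|/\sigma_{i(j)}\qquad\text{for all }i\ne i(j).$$
*There is a constant $C$ such that, whenever $\log(1/\gamma)\ge Cs$,*
$$\|\hat V-V^\circ\|_{\max}\le\frac{Cs^2}{\Delta\log(1/\gamma)}$$
*with probability at least $1-1/d$.*

**Corollary 3.5.** *(Graph recovery) Assume the model conditions of Theorem 3.3 or 3.4, and suppose that the nonzero entries of the target, $V$ or $V^\circ$, are at least $1/M$ in absolute value. There is a constant $C'$, depending only on $s,M,p,\Delta$, such that for $n\ge C'\log d$ the set*
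$$\big\{(k,j):|\hat V_{kj}|>(\log(1/\gamma))^{-1/2}\big\}$$
*equals the support of the target with probability at least $1-1/d$. In either setting, no procedure has such a guarantee with $n=o(\log d)$, even for graphs with one edge.*

The same procedure thus returns the moral graph in the first setting, barring the cancellations excluded in Theorem 3.1. In the second setting it returns the directed graph if the standardized weights are at most $1-\Delta$. For $p>1$, Theorem 3.3 also allows $s$ to grow polynomially with $n/\log(dn)$.

### 3.2. Comparison to existing methods

*Table 1. Guarantees under model (1). Degrees and signal strengths are treated as constants.*

| Method | Noise | Target | Sample size |
|---|---|---|---|
| Graphical Lasso (Loh & Bühlmann, 2014) | sub-Gaussian | moral graph | $\log d$ |
| Robust precision estimation (Avella-Medina et al., 2018) | more than two moments | precision matrix | $\log d$ |
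| Heavy-tailed ICA (Anderson et al., 2015) | more than one moment | mixing matrix | $\operatorname{poly}(d)$ |
| Extremal ancestral search (Gnecco et al., 2021) | regularly varying | causal order | fixed $d$ |
| Clipped gRankLasso | more than one moment | moral graph | $\log d$ |
| Clipped gRankLasso | Cauchy-type | structural equations | $\log d$ |

The high-dimensional methods of Ghoshal & Honorio (2018) and Wang & Drton (2020) learn directed graphs from second or higher moments. Misra & Kuruoglu (2016) fit stable models by minimum dispersion regression inside a search over orderings. Shah et al. (2026) build an ordering recursively from regression risks based on the noise density. Searching over all neighborhoods with nonparametric tests avoids moments, but the exponent of its running time grows with $s$. The size of the program (4) does not depend on $s$.

Three earlier ideas are close to ours.

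- Anderson et al. (2015) use the sign symmetries of $v\mapsto\mathbb E|v^TX|$ in source coordinates to orthogonalize a mixing matrix. The same symmetries underlie Theorem 3.1.
- The exponent in (5) is familiar from minimum dispersion prediction (Cline & Brockwell, 1985).
- Spielman et al. (2012) isolate one sparse source by minimizing an $\ell_1$ loss over a hyperplane. In Theorem 3.2, an infinite mean plays the role of their sparsity.

## 4. Example: A chain with three nodes

Let $X_1=\epsilon_1$, $X_2=X_1/2+\epsilon_2$ and $X_3=X_2/2+\epsilon_3$, with i.i.d. stable noise of index $p$. Table 2 gives the limiting coefficients of the rank regression of $X_2$, computed from (5) and Theorem 3.2.

*Table 2. Limiting coefficients, rounded to three decimals.*

| $p$ | 2 | 1.5 | 1.25 | 1.1 | 1 |
|---|---|---|---|---|---|
| Parent $X_1$ | 0.400 | 0.444 | 0.485 | 0.500 | 1/2 |
| Child $X_3$ | 0.400 | 0.222 | 0.061 | 0.001 | 0 |

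The directional effect is already strong well above $p=1$. It also matters for symmetrization. Keeping the smaller in absolute value of the $(j,k)$ and $(k,j)$ entries of the limit $A^T$ deletes every edge of an acyclic graph.

## 5. Discussion

The rank loss defines a graph even when no precision matrix exists. In model (1), this graph is the moral graph as long as the noise has a mean, and it consists of structural equations under Cauchy tails. The asymmetry of the column estimates therefore carries information about direction.

Our results have three limitations. We claim optimality only for the order $\log d$: the numerical constants are conservative, and the constant $C'$ obtained from Theorem 3.4 is exponential in a power of $s$. Tail indices below one are treated only in fixed dimension and without a penalty. Finally, if a standardized weight exceeds one, the corresponding column returns the equation of a child, so some equations can be missed.

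## A. Proofs

### A.1. Preliminaries

Let $B=A^{-1}$ and $I_j=\{i:A_{ij}\ne0\}$. We use the change of variables $w=B^Tv$, under which
$$v^TY=w^T\eta,\qquad v_k=A_{*,k}^Tw.$$
In particular, $v_k$ depends only on the coordinates of $w$ in $I_k$. The $\eta_i$ are independent and symmetric. When they are integrable, put $N(w)=\mathbb E|w^T\eta|$. By Jensen's inequality, setting coordinates of $w$ to zero does not increase $N$.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). It extends to $\hat{\mathbb E}$, with sample size $\lfloor n/2\rfloor$, by the averaging argument of Hoeffding (1963, Section 5). For a fixed function $g$ of a pair of observations with $|g|\le1$, it gives
$$|\hat{\mathbb E}g-\mathbb Eg|\le\sqrt{\gamma\,\mathbb Eg^2}+\gamma/3 \tag{6}$$
with probability at least $1-2(dn)^{-4}$.

The function $h_k(T)=\mathbb E\varphi(Y_k/T)^2$ decreases continuously and strictly from 1 to 0. The same holds for $\mathbb E\varphi(\eta_i/t)^2$, and we define $t_i$ by
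$$\mathbb E\varphi(\eta_i/t_i)^2=8\gamma.$$
A *certificate on $J$* is a function $a$ of $(\eta_i)_{i\in J}$ such that $|a|\le1$, and $a=0$ unless $\sum_{i\in J}|\eta_i|/t_i\le1$. Its *mean vector* $m(a)$ has entries $\mathbb E[a\eta_i]$ for $i\in J$ and zero elsewhere. These definitions need no moments.

### A.2. Technical lemmas

**Lemma A.1. The population loss.** *Suppose the noise has finite means. Then $N$ has a unique minimizer $w^*$ on $\{w:A_{*,j}^Tw=1\}$. It satisfies $\nabla N(w^*)=N(w^*)A_{*,j}$, and $\operatorname{sign}w_i^*=\operatorname{sign}A_{ij}$ for all $i$.*

*Proof.* The density of $\eta_i$ dominates the autocorrelation of $\min\{f_i,1\}$, which is continuous and positive at zero. So $\eta$ has a positive density near the origin. Two linearly independent linear forms in $\eta$ therefore have opposite signs with positive probability. This makes $N$ a strictly convex norm and gives uniqueness.

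For $w\neq0$ we have $\mathbb P(w^T\eta=0)=0$, so $N$ is differentiable at $w$. The variable $R=\sum_{l\ne i}w_l\eta_l$ is symmetric and independent of $\eta_i$. Hence
$$\partial_iN(w)=\mathbb E[\eta_i\operatorname{sign}(w^T\eta)]=\operatorname{sign}(w_i)\,\mathbb E\big[|\eta_i|\,1\{|R|<|w_i\eta_i|\}\big].$$
The last expectation is positive when $w_i\neq0$, since $R$ has mass in every neighborhood of zero. Thus $\partial_iN(w)$ and $w_i$ have the same sign. At $w^*$ the gradient is a multiple of $A_{*,j}$, and Euler's identity shows that the multiple is $N(w^*)>0$. □

**Lemma A.2. Curvature.** *Assume the conditions of Theorem 3.3, and let $0<\theta\le1$. If $A_{*,j}^Tw=1$ and $|A_{*,k}^T(w-w^*)|\ge\theta$, then*
$$N(w)\ge N(w^*)+c\,\theta^2/s^4.$$

*Proof.* The unit vector $e_j$ is feasible, so $N(w^*)\le N(e_j)\le C$. Let $b=\|w^*\|_\infty=|w^*_{i_1}|$. The constraint gives $b\ge1/(Ms)$. The bound $N(w^*)\ge b\,\mathbb E|\eta_{i_1}|$ and (C3) give $b\le C$.

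Write $w-w^*=\kappa w^*+z$ with $z_{i_1}=0$, and let $\delta=\|z\|_\infty=|z_{i_2}|$. The constraint gives $\kappa=-A_{*,j}^Tz$, so $|\kappa|\le Ms\delta$. It follows that
$$\theta\le|\kappa|\,Msb+Ms\delta\le C_1s^2\delta,$$
where we may take $C_1\ge M$. Moving $w$ toward $w^*$ does not increase $N(w)$. It therefore suffices to prove $N(w)-N(w^*)\ge c\delta^2$ when $\delta=\theta/(C_1s^2)$. In that case $|\kappa|\le1$ and $\delta\le b$.

Put $Z=w^{*T}\eta$ and $U=z^T\eta$, so that $w^T\eta=(1+\kappa)Z+U$. Lemma A.1 gives $\mathbb E[w^T\eta\operatorname{sign}Z]=N(w^*)$. Therefore
$$N(w)-N(w^*)=2\,\mathbb E\big[|w^T\eta|\,1\{Z\,w^T\eta<0\}\big]. \tag{7}$$
We reveal the coordinates of $\eta$ in three steps.

1. Let $R=\sum_{i\ne i_1,i_2}w_i^*\eta_i$. Then $R=S-S'$ with $S,S'$ i.i.d., and $\mathbb E|R|\le C$. So some interval of length $4C$ contains $S$ with probability at least $1/2$. Split it into $O(1/b)$ intervals of length at most $b/(4M)$. By Cauchy–Schwarz, $S$ and $S'$ fall in the same one with probability at least $cb$. In that case $|R|\le b/(4M)$.

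2. Reveal $\eta_{i_2}$, which determines $U$. The condition $|U|<\delta/(8M)$ confines $\eta_{i_2}$ to an interval of length $1/(4M)$. By (C3), with conditional probability at least $1/(4M^2)$ we have both $|\eta_{i_2}|\le1/(4M)$ and $|U|\ge\delta/(8M)$.

3. On these events, the conditional density of $Z$ is at least $1/(Mb)$ on $[-b/(2M),b/(2M)]$. So with conditional probability at least $\delta/(32M^2b)$, we have $ZU<0$ and $|Z|\le\delta/(32M)$.

All three events occur with probability at least $c\delta$. When they do, $w^T\eta$ has the sign of $U$ and $|w^T\eta|\ge\delta/(16M)$. Now (7) gives the claim. □

**Lemma A.3. The sample loss without a mean.** *Fix the model and suppose $\mathbb E|\epsilon_i|=\infty$ for all $i$. Let $S_i=\hat{\mathbb E}|\eta_i|$, and let $\bar e_i$ be the sample mean of $|\epsilon_i|$. Then, in probability, $S_i/(2\bar e_i)\to1$ and*
$$\sup_{w\ne0}\left|\frac{\hat{\mathbb E}|w^T\eta|}{\sum_iS_i|w_i|}-1\right|\to0.$$

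*Proof.* For any $K>0$,
$$0\le|x|+|x'|-|x-x'|\le2K+2|x|\,1\{|x'|>K\}.$$
Averaging gives $0\le2\bar e_i-S_i\le2K+2\bar e_i\{\mathbb P(|\epsilon_i|>K)+o_P(1)\}$. Since $\bar e_i\to\infty$ and $K$ is arbitrary, the first claim follows.

For the second claim, use
$$\Big|\sum_ix_i\Big|\ge\sum_i|x_i|-2\sum_{i<l}\min\{|x_i|,|x_l|\}$$
together with $\min\{|w_i\eta_i|,|w_l\eta_l|\}\le K|w_l|+|w_i\eta_i|1\{|\eta_l|>K\}$. The supremum is then at most
$$2\sum_{i<l}\left(\frac K{S_l}+\frac{\hat{\mathbb E}[|\eta_i|1\{|\eta_l|>K\}]}{S_i}\right).$$
The first ratio tends to zero. Conditionally on the sample of $\epsilon_i$, the second has mean $\mathbb P(|\eta_l|>K)$. Let $n\to\infty$ and then $K\to\infty$. □

### A.3. Main lemma

The next lemma bounds the objective from below on all of $\mathbb R^d$ using only a few noise coordinates. It takes the place of a restricted eigenvalue condition.

By (C2),
$$h_k(T)=\int_0^12u\,\mathbb P(|Y_k|>uT)\,du\le\frac{2}{2-p}\Big(\frac MT\Big)^p.$$
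Hence there is a constant $C_0\ge1$ such that $\bar T=C_0\gamma^{-1/p}$ satisfies $h_k(\bar T)\le\gamma/6$ for all $k$.

**Lemma A.4. Bounds on the clipped objective.** *Assume (C2). Fix at most $2d^2$ certificates and $d$ nonzero vectors, all deterministic. With probability at least $1-1/d$, both of the following hold.*

*(a) For every listed certificate $a$ and all $v\in\mathbb R^d$, $F(v)\ge|m(a)^TB^Tv|$.*

*(b) For every listed vector $v$, with $\Lambda=\|v\|_1\bar T$,*
$$F(v)\le\mathbb E\min\{|v^TY|,\Lambda\}+16\,\|v\|_0\,\gamma\Lambda.$$

*Proof.* We apply (6) to at most $2d^3n+dn+3d\le3d^3n$ deterministic functions, specified below. The total failure probability is at most $6/(dn^3)\le1/d$.

*Clipping levels.* Define $T_k^-$ by $h_k(T_k^-)=4\gamma$. By (6),
$$\hat{\mathbb E}\varphi(Y_k/T_k^-)^2\ge\Big(4-2-\frac13\Big)\gamma>\gamma,\qquad \hat{\mathbb E}\varphi(Y_k/\bar T)^2\le\Big(\frac16+\frac1{\sqrt6}+\frac13\Big)\gamma<\gamma.$$
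Thus $T_k^-\le\hat T_k\le\bar T$.

*Sampling error.* Partition $[T_k^-,\infty]$ into at most $\lceil1/\gamma\rceil\le n$ intervals $[T',T'']$ such that
$$g=|\varphi(Y_k/T')|-|\varphi(Y_k/T'')|$$
has $\mathbb Eg\le\gamma$. Since $0\le g\le1$, (6) gives $\hat{\mathbb E}g\le7\gamma/3$. Since $h_k(T')\le4\gamma$, it also gives $|(\hat{\mathbb E}-\mathbb E)[a\varphi(Y_k/T')]|\le7\gamma/3$. For $T\in[T',T'']$ we have $|\varphi(Y_k/T)-\varphi(Y_k/T')|\le g$. Therefore
$$\sup_{T\ge T_k^-}\big|(\hat{\mathbb E}-\mathbb E)[a\varphi(Y_k/T)]\big|\le17\gamma/3. \tag{8}$$

*Clipping bias.* Fix $T\ge T_k^-$ and a certificate $a$ on $J$. By symmetry, $|Y_k|\ge|B_{ki}\eta_i|$ with probability at least $1/2$ given $\eta_i$. Hence
$$\mathbb E\varphi(B_{ki}\eta_i/T)^2\le2h_k(T)\le8\gamma,$$
which means that $|B_{ki}|t_i\le T$.

Write $Y_k/T=x+y$, where $x=\sum_{i\in J}B_{ki}\eta_i/T$. By the last inequality, $|x|\le1$ whenever $a\ne0$. The variable $y$ is symmetric and independent of $(a,x)$, so $\mathbb E[a\varphi(y)]=0$.

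The increment $\varphi(x+y)-\varphi(y)$ lies between $0$ and $x$. It equals $x$ unless $|x+y|>1$ or $|x-y|>1$. Each of these two events has probability $\mathbb P(|Y_k|>T)\le4\gamma$. Since $\mathbb E[ax]=(Bm(a))_k/T$, we obtain
$$\big|\mathbb E[a\varphi(Y_k/T)]-(Bm(a))_k/T\big|\le8\gamma. \tag{9}$$

*Part (a).* Taking $T=\hat T_k$ in (8) and (9) gives $|\hat{\mathbb E}[aD_k]-(Bm(a))_k|\le14\gamma\hat T_k$ for every $k$. Hence
$$\hat{\mathbb E}|v^TD|\ge\big|\hat{\mathbb E}[a\,v^TD]\big|\ge|v^TBm(a)|-14\gamma\sum_k\hat T_k|v_k|.$$

*Part (b).* Let $r=\|v\|_0$. We always have $|v^TD|\le\Lambda$. Moreover, $v^TD=v^TY$ unless a coordinate in the support of $v$ is clipped. By the definition of $\hat T_k$, this happens for at most a fraction $r\gamma$ of the pairs. With $g=\min\{|v^TY|/\Lambda,1\}$, we get $\hat{\mathbb E}|v^TD|\le\Lambda(\hat{\mathbb E}g+r\gamma)$.

Since $g\le\max_{k:v_k\ne0}|\varphi(Y_k/\bar T)|$, we have $\mathbb Eg^2\le r\gamma/6$. So (6) gives $\hat{\mathbb E}g\le\mathbb Eg+r\gamma$. Finally, the penalty is at most $14\gamma\Lambda$. □

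### A.4. Main theorems

**Theorem 3.1**

*Proof.* Take $W_{*,j}=w^*$ from Lemma A.1. This gives uniqueness, the factorization and the signs. Claims 1 and 2 follow from $V_{kj}=\sum_iA_{ik}W_{ij}$.

For claim 3, note that $W_{*,j}$ depends on $A$ only through column $j$. With that column fixed, $V_{kj}$ is an affine function of the edge weights in column $k$. If $j$ and $k$ are adjacent, this function is not identically zero, because $W_{ij}\ne0$ for $i\in I_j\cap I_k$. Its zero set is null, and Fubini's theorem gives the claim.

For stable noise, $N(w)$ is proportional to $(\sum_i\sigma_i^p|w_i|^p)^{1/p}$, and the Lagrange condition is (5). □

**Theorem 3.2**

*Proof.* With finite means,
$$\frac{\|\mathbf X\|_F^2}{n^2}\le\frac{\|\mathbf X\|_{\max}}n\cdot\frac{\sum_{r,k}|\mathbf X_{rk}|}n\to0,$$
so $\lambda_j\to0$ in probability. By the law of large numbers for U-statistics, the convex objective (2) converges pointwise to $\mathbb E|v^TY|$. Convexity makes the convergence locally uniform. The limit has a unique minimizer on $\{v_j=1\}$, which proves claim 1.

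In the other two cases we use the classical limit theorems for sums of positive variables (Feller, 1971). They give $\bar e_i/\log n\to\sigma_i$ in probability when $p=1$, and $\bar e_i/n^{1/p-1}\to\sigma_i\zeta_i$ in distribution when $p<1$, independently over $i$. When $p=1$, set $\zeta_i=1$. In that case $\|\mathbf X\|_F=O_P(n)$, so $\lambda_j=O_P(1)=o_P(\min_iS_i)$.

By Lemma A.3, in both cases the objective equals $(1+o_P(1))\sum_iS_i|w_i|$, uniformly in $w$. After rescaling, it converges in distribution to the norm $\sum_i\sigma_i\zeta_i|w_i|$. On $\{A_{*,j}^Tw=1\}$ this norm has the almost surely unique minimizer $e_I/A_{Ij}$, where $I$ maximizes $|A_{ij}|/(\sigma_i\zeta_i)$. Hence the minimizers converge, and $v=A^Tw$ gives claims 2 and 3. □

**Theorem 3.3**

*Proof.* Let $\delta=\gamma^{1-1/p}$ and $\theta=C_2s^4\sqrt\delta\le1$, where $C_2$ is a large constant. In particular, $\gamma$ is small and $s^4\delta\le1$.

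*Certificates.* By (C3), $t_i\ge1/M$ for small $\gamma$. So $a_i=\operatorname{sign}(\eta_i)1\{|\eta_i|\le1/M\}$ is a certificate on $\{i\}$, and $\mathbb E[a_i\eta_i]\ge M^{-3}$.

For $j\ne k$, let $J=I_j\cup I_k$ and
$$\mathcal W^\pm=\big\{w:\ \operatorname{supp}w\subset J,\ A_{*,j}^Tw=1,\ \pm(A_{*,k}^Tw-V_{kj})\ge\theta\big\}.$$
These closed convex sets are nonempty because the two columns of $A$ are linearly independent. Let $w^\pm$ minimize $N$ over $\mathcal W^\pm$. First-order optimality and Lemma A.2 give
$$\nabla N(w^\pm)^Tw\ge N(w^\pm)\ge N(w^*)+c\theta^2/s^4\qquad\text{for all }w\in\mathcal W^\pm. \tag{10}$$

Let $E=\{\sum_{i\in J}|\eta_i|/t_i\le1\}$ and $a^\pm=\operatorname{sign}(\eta^Tw^\pm)1_E$. We have
$$\mathbb P(E^c)\le\sum_{i\in J}\mathbb P(|\eta_i|>t_i/|J|)\le8|J|^3\gamma\le64s^3\gamma.$$
By (C2), for $i\in J$,
$$|m(a^\pm)_i-\partial_iN(w^\pm)|\le\mathbb E[|\eta_i|1_{E^c}]\le C\,\mathbb P(E^c)^{1-1/p}\le Cs^{3/2}\delta. \tag{11}$$

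*Conclusion.* Apply Lemma A.4 to these $d+2d(d-1)$ certificates and to the columns of $V$. Fix $j$, and put $\hat v=\hat V_{*,j}$ and $\hat w=B^T\hat v$. The vector $V_{*,j}=A^Tw^*$ has at most $s^2$ nonzero entries and $\ell_1$ norm at most $Cs^2$. Part (b) gives
$$F(\hat v)\le F(V_{*,j})\le N(w^*)+Cs^4\delta\le C. \tag{12}$$
Part (a) with the certificates $a_i$ then gives $\|\hat w\|_\infty\le C$.

Suppose that $\pm(\hat v_k-V_{kj})\ge\theta$. The restriction of $\hat w$ to $J$ then belongs to $\mathcal W^\pm$. Part (a), (10) and (11) yield
$$F(\hat v)\ge m(a^\pm)^T\hat w\ge N(w^*)+c\,C_2^2s^4\delta-Cs^{5/2}\delta.$$
The constants $c$ and $C$ do not depend on $C_2$, so this contradicts (12) when $C_2$ is large. □

**Theorem 3.4**

*Proof.* Write $\ell=\log(1/\gamma)$ and $K=e^{3M^2}$. For $t\ge1$, (C4) gives
$$Kt\,\mathbb P(|\eta_i|>t)\ge\int_t^{Kt}\mathbb P(|\eta_i|>u)\,du\ge3M^2\sigma_i-2M\ge M.$$
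Since $\mathbb E\varphi(\eta_i/t)^2\ge\mathbb P(|\eta_i|>t)$, it follows that $t_i\ge c_1/\gamma$, where $c_1=M/(8K)$.

*Certificates.* Fix $j\ne k$, and put $J=I_j\cup I_k$ and $t=c_1/(2s\gamma)\ge1$. For $i\in J$, let
$$E_i=\Big\{|\eta_i|=\max_{l\in J}|\eta_l|\le t\Big\},\qquad\mu_i=\mathbb E[|\eta_i|1_{E_i}].$$
These events are almost surely disjoint, and $\sum_{l\in J}|\eta_l|/t_l\le1$ on each of them. Given $|\eta_i|=x$, another coordinate in $J$ exceeds $x$ in absolute value with probability at most $2sM/x$. By (C2) and (C4),
$$\mu_i\ge\mathbb E[|\eta_i|1\{|\eta_i|\le t\}]-2sM\ge\sigma_i\log t-2M-2sM\ge\sigma_i\ell_0,$$
where $\ell_0=\ell-C_3s$ for a constant $C_3$. Our assumption on $\gamma$ ensures that $\ell_0\ge\ell/2$.

Let $y$ be supported on $J$ with $|y_i|\le\sigma_i$. Then
$$a_y=\sum_{i\in J}\frac{\ell_0y_i}{\mu_i}\operatorname{sign}(\eta_i)1_{E_i}$$
is a certificate. The cross terms in its mean vector vanish by symmetry, so $m(a_y)=\ell_0y$.

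Put $\rho=|A_{i(j),j}|/\sigma_{i(j)}$. Since $A_{jj}=1$, we have $1/M\le\rho\le M^2$ and $\|V^\circ\|_{\max}\le M^3$. The vector $z=A_{*,k}-V^\circ_{kj}A_{*,j}$ is supported on $J$, vanishes at $i(j)$, and satisfies $|z_i|/\sigma_i\le2M^5$. Set
$$\tau=\frac\Delta{2M^6},\qquad y^\pm=\frac{A_{*,j}\pm\tau z}\rho.$$
The gap assumption gives $|y_i^\pm|\le\sigma_i$ for all $i$.

*Conclusion.* Apply Lemma A.4 to the $2d(d-1)$ certificates $a_{y^\pm}$ and to the columns of $V^\circ$. Part (a) gives
$$F(\hat V_{*,j})\ge\frac{\ell_0}\rho\big(1+\tau|\hat V_{kj}-V^\circ_{kj}|\big).$$
For $v=V^\circ_{*,j}$ we have $v^TY=\eta_{i(j)}/A_{i(j),j}$, $\|v\|_0\le s$, and $1\le|A_{i(j),j}|\Lambda\le Cs/\gamma$. Part (b) and (C4) give
$$F(\hat V_{*,j})\le F(V^\circ_{*,j})\le\frac{\ell+Cs^2}\rho.$$
Combining the two bounds yields $\tau|\hat V_{kj}-V^\circ_{kj}|\le Cs^2/\ell$. □

**Corollary 3.5**

*Proof.* Taking $C'$ large makes $\gamma$ as small as we wish. For small $\gamma$, the error bounds of Theorems 3.3 and 3.4 are below $(\log(1/\gamma))^{-1/2}$, which is in turn below $1/(2M)$. Thresholding then recovers the support.

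For the lower bound, take i.i.d. Student noise with $p\in[1,2)$ degrees of freedom. For $k=2,\dots,d$, let $P_k$ be the model with $X_1=X_k/2+\epsilon_1$ and $X_i=\epsilon_i$ for $i\ne1$. These models have distinct target supports, and they satisfy our assumptions with constants that do not depend on $d$. If $P_0$ is the model with no edges, then
$$\mathrm{KL}(P_k\|P_0)\le\frac{p+1}2\,\mathbb E\log\Big(1+\frac{(\epsilon_1+\epsilon_k/2)^2}p\Big)\le C.$$
By Fano's inequality, every procedure errs for some $k$ with probability at least $1-(Cn+\log2)/\log(d-1)$. This tends to one when $n=o(\log d)$. □
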